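\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Du}{\mathbb{D}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{Deterministic Linear-Sized Sparsification in Matrix Multiplication Time using Look-Ahead and Paving}
\author{Claude}
\date{Autonomous unpublished manuscript}

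\begin{document}
\maketitle

\begin{abstract}
We give faster deterministic algorithms for linear-sized spectral sparsification of a real $m\times d$ matrix $V$ with $m\ge d$. Time counts exact arithmetic operations, $\omega>2$ is any achievable exponent of matrix multiplication, and $\nnz(V^2)$ is the sum of the squared row sparsities. The previous deterministic bound, due to Song, Xu and Zhang, is $\wt O(\min\{\nnz(V^2),md^{\omega-1}\}+\epsilon^{-2}d^{\omega+1})$. We prove the following.
\begin{itemize}
\item In $O(md^{\omega-1})$ time, independent of $\epsilon$, one can find at most $d/\epsilon^2$ reweighted rows that approximate $V^\top V$ within $(1\pm\epsilon)^2$. This is exactly the twice-Ramanujan guarantee of Batson, Spielman and Srivastava.
\item If every row has at most two nonzero entries, as for a weighted graph, the same guarantee takes $O(m+d^\omega)$ time.
\item For any sparsity pattern and any constant $\nu>0$, the same accuracy with $(1+O(1/\log m))d/\epsilon^2$ rows takes $\wt O(\nnz(V^2)+\epsilon^{-2}d^{\omega+\nu})$ time.
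\end{itemize}
The first two results use a barrier method that visits each row once and changes its barriers only along that row, so that its steps can be batched exactly. The third adds a deterministic paving algorithm driven by Gram matrices of row subsets.
\end{abstract}

\section{Introduction}

Many iterative algorithms in linear algebra make a rank-one change per step and then pay for a full matrix inversion to decide on the next step. The barrier method of Batson, Spielman and Srivastava~\cite{bss12} is a prominent example. It approximates any sum of rank-one positive semi-definite $d\times d$ matrices within $(1\pm\epsilon)^2$ by $\lceil d/\epsilon^2\rceil$ reweighted terms. For each term it inverts two matrices and searches the whole input. Song, Xu and Zhang~\cite{sxz22} made the search cheap with a tree of partial sums. The inversions remained, at a total cost of $\epsilon^{-2}d^{\omega+1}$. Randomized algorithms avoid this cost by selecting many terms at once~\cite{ls15,ls17}.

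We show that the cost can be avoided deterministically, with no loss in the quality of the sparsifier. For an $m\times d$ matrix, our algorithm performs $O(md^{\omega-1})$ arithmetic operations, whatever the value of $\epsilon$. For a graph with $d$ vertices it performs $O(m+d^\omega)$ operations. For general sparse matrices we replace the term $\epsilon^{-2}d^{\omega+1}$ of~\cite{sxz22} by $\epsilon^{-2}d^{\omega+\nu}$ for any constant $\nu>0$, at the price of a factor $1+O(1/\log m)$ in the size.

\subsection{Related Work}

\paragraph{Spectral Sparsification.}
Sampling by leverage scores keeps $O(\epsilon^{-2}d\log d)$ rows~\cite{ss11}, and the barrier method removes the logarithm~\cite{bss12}. Faster deterministic linear-sized constructions appear in~\cite{z12,sxz22}, and faster randomized ones in~\cite{alo15,ls15,ls17}. Another line of work repeatedly deletes a constant fraction of the rows using a low-discrepancy coloring~\cite{rr20}. It has a deterministic polynomial-time version~\cite{lwz25}. For graphs it has randomized versions that run in time $\wt O(\epsilon^{-7/2}m)$~\cite{jrt24} and $\wt O(\epsilon^{-3}m)$~\cite{v26}.

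For graphs with polynomially bounded weight ratio, Li and Vaughn~\cite{lv26} recently gave a deterministic algorithm with running time $m^{1+o(1)}+\wt O(\epsilon^{-9/2}d^2)$. Its output has $O(\epsilon^{-2}d\log^{24+o(1)}d)$ edges. We know of no earlier deterministic algorithm for linear size that is faster than~\cite{sxz22}.

\paragraph{Batching Rank-One Updates.}
When the positions of future updates are known, their effect on an inverse can be computed recursively by fast matrix multiplication. This idea underlies fast Gaussian elimination~\cite{bh74}, algebraic matching algorithms~\cite{ms04,h09}, spanning tree samplers~\cite{cmn96,hx16}, and dynamic matrix inversion with look-ahead~\cite{bns19}. Our data structure uses the same recursion. What is new here is a deterministic sparsification process to which the recursion applies.

\section{Primitives for Batched Row Selection}

Throughout, $V\in\R^{m\times d}$ has nonzero rows $v_1,\dots,v_m$, and $m\ge \max\{d,2\}$. We write $G=V^\top V$ and $\nnz(V^2)=\sum_i\nnz(v_i)^2$. The notation $\wt O$ hides powers of $\log m$.

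Our algorithms rest on two tasks. The first is stated over the dual numbers $\Du=\R[\xi]/(\xi^2)$, which let us carry a derivative along with an inverse. A symmetric matrix $Z^{(0)}+\xi Z^{(1)}$ is \emph{positive} if its real part $Z^{(0)}$ is positive definite.

\begin{task}[Look-Ahead Inner Products]\label{task:look}
We are given $V$ and a positive $Z_0\in\Du^{d\times d}$. Choose an order of the rows and number them accordingly. For $t=1,\dots,m$, report $v_t^\top Z_{t-1}^{-1}v_t$. Then receive $\gamma_t\in\Du$, with the promise that $Z_t=Z_{t-1}+\gamma_tv_tv_t^\top$ is positive.
\end{task}

\begin{task}[Row Reduction]\label{task:reduce}
Given $V$ of full column rank and $\eta\in(0,1)$, find weights $w_i\ge0$, few of them nonzero, such that $(1-\eta)G\preceq\sum_iw_iv_iv_i^\top\preceq(1+\eta)G$.
\end{task}

\subsection{Look-Ahead Inner Products}

The coefficients $\gamma_t$ are chosen adaptively, but the directions $v_t$ are known from the start. This is enough for batching.

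\begin{theorem}[Informal version of Theorem~\ref{thm:look}]\label{thm:look_inf}
Task~\ref{task:look} can be solved deterministically in total time $O(md^{\omega-1})$, and in total time $O(m+d^\omega)$ if every row has at most two nonzero entries.
\end{theorem}

\subsection{Row Reduction}

For a sufficiently large absolute constant $C_0$, put
\[
L=\lceil\log_2m\rceil+2,\qquad \Lambda=2^{C_0\sqrt{\log_2 d\,\log_2 L}}.
\]
By the AM--GM inequality, $\Lambda\le d^\nu L^{C_0^2/(4\nu)}$ for every $\nu>0$. Hence $\Lambda=\wt O(d^\nu)$ for every constant $\nu>0$, and $\Lambda=d^{o(1)}$ when $m$ is polynomial in $d$.

\begin{theorem}[Informal version of Theorem~\ref{thm:reduce}]\label{thm:reduce_inf}
Task~\ref{task:reduce} can be solved deterministically with $\wt O(\Lambda\eta^{-2}d)$ nonzero weights in time $\wt O(\nnz(V^2)+\Lambda\eta^{-2}d^\omega)$.
\end{theorem}

\section{Faster Linear-Sized Sparsifiers via Batched Row Selection}

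\subsection{Our Results}

\begin{definition}\label{def:sp}
Let $\epsilon\in(0,1)$. An \emph{$\epsilon$-sparsifier} of $V$ is a list of weights $s_i\ge0$ such that
\[
(1-\epsilon)^2G\preceq\sum_{i=1}^ms_iv_iv_i^\top\preceq(1+\epsilon)^2G .
\]
Its \emph{size} is the number of nonzero weights.
\end{definition}

In this normalization the twice-Ramanujan bound of~\cite{bss12} is size $\lceil d/\epsilon^2\rceil$. An $(\epsilon/3)$-sparsifier gives the $(1\pm\epsilon)$ guarantee used in~\cite{sxz22}.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:main_inf}
For every $V$ and every $\epsilon\in(0,1)$, an $\epsilon$-sparsifier of size at most $d/\epsilon^2$ can be computed deterministically with $O(md^{\omega-1})$ arithmetic operations. If every row has at most two nonzero entries, then $O(m+d^\omega)$ operations suffice.
\end{theorem}

Let $\Tmat(d,k,d)$ be the time to multiply a $d\times k$ matrix by a $k\times d$ matrix.

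\begin{theorem}[Informal version of Theorem~\ref{thm:sparse}]\label{thm:sparse_inf}
For every $V$ and every $\epsilon\in(0,1)$, an $\epsilon$-sparsifier of size at most $(1+4/\log_2m)d/\epsilon^2$ can be computed deterministically with
\[
\wt O\Big(\min\big\{\nnz(V^2),\ \Lambda\epsilon^{-2}\Tmat(d,\lceil\epsilon^2m\rceil,d)\big\}+\Lambda\epsilon^{-2}d^\omega\Big)
\]
arithmetic operations.
\end{theorem}

\begin{remark}
For dense matrices, Theorem~\ref{thm:main_inf} deletes the term $\epsilon^{-2}d^{\omega+1}$ from the bound of~\cite{sxz22}. This saves a factor $d$ when $m=\Theta(d/\epsilon^2)$. For simple graphs it saves a factor $d/\epsilon^2$. Theorem~\ref{thm:sparse_inf} reduces the same term by a factor $d/\Lambda$, up to logarithms, for every sparsity pattern. For constant $\epsilon$ it also replaces $md^{\omega-1}$ by $\Lambda$ times the cost of one rectangular product $V^\top V$. Neither theorem assumes $G=I$ or any bound on the condition number.
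\end{remark}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
{\bf Reference}&{\bf Input}&{\bf Size}&{\bf Time}&{\bf D./R.}\\\hline\hline
\cite{bss12}&matrix&$\lceil d/\epsilon^2\rceil$&$\epsilon^{-2}md^3$&D.\\\hline
\cite{z12}&matrix&$O(d/\epsilon^2)$&$\epsilon^{-2}md^2+\epsilon^{-4}d^4$&D.\\\hline
\cite{ls15}&matrix&$O(qd/\epsilon^2)$&$\epsilon^{-2}qmd^{\omega-1+3/q}$&R.\\\hline
\cite{ls17}&matrix&$O(d/\epsilon^2)$&$\epsilon^{-O(1)}(\nnz(V^2)+d^\omega)$&R.\\\hline
\cite{sxz22}&matrix&$O(d/\epsilon^2)$&$\min\{\nnz(V^2),md^{\omega-1}\}+\epsilon^{-2}d^{\omega+1}$&D.\\\hline
Theorem~\ref{thm:main_inf}&matrix&$d/\epsilon^2$&$md^{\omega-1}$&D.\\\hline
Theorem~\ref{thm:sparse_inf}&matrix&$(1+o(1))d/\epsilon^2$&$\nnz(V^2)+\Lambda\epsilon^{-2}d^\omega$&D.\\\hline\hline
\cite{v26}&graph&$O(d/\epsilon^2)$&$\epsilon^{-3}m$&R.\\\hline
\cite{lv26}&graph&$\epsilon^{-2}d\log^{24+o(1)}d$&$m^{1+o(1)}+\epsilon^{-9/2}d^2$&D.\\\hline
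Theorem~\ref{thm:main_inf}&graph&$d/\epsilon^2$&$m+d^\omega$&D.\\\hline
\end{tabular}
\caption{Deterministic (D.) and randomized (R.) sparsifiers. Logarithmic factors are omitted from the running times; Theorem~\ref{thm:main_inf} has none. The earlier matrix bounds are quoted for $G=I$, and $q\ge10$ is an integer. The bound of~\cite{lv26} assumes a polynomially bounded weight ratio.}
\end{table}

\subsection{Previous Techniques}

\paragraph{\cite{bss12,sxz22}.}
These algorithms keep the partial sum $A$ between barriers $\ell I$ and $uI$, and they raise $\ell$ and $u$ after each selection. Although $A$ changes by rank one, the slack $uI-A$ changes by full rank, so the usual update formulas do not help. Moreover, the next row is the outcome of a search and is not known in advance.

\paragraph{\cite{cmp16}.}
The work closest to our process is the online algorithm of Cohen, Musco and Pachocki. Its barriers are matrices that grow by multiples of $v_tv_t^\top$ when row $t$ arrives. The row is sampled with a probability that controls the inverse slacks in expectation. The algorithm is randomized, and its size bound holds in expectation and up to a constant factor. Braverman et al.~\cite[Appendix B.2]{bdm20} derandomize it with a logarithmic overhead. Vaughn~\cite[Section 3.2]{v26} uses similar slacks to prove that a partial coloring exists.

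\paragraph{\cite{lv26}.}
Li and Vaughn split an expander into matchings, each of which is spectrally small. They select among the matchings with the derandomized matrix Chernoff bound of~\cite{wx08}. Our row reduction also signs spectrally small groups. It needs a different way to find them, since their construction relies on expander decomposition.

\subsection{Our Techniques}

\paragraph{A Potential that Prices the Unread Rows.}
We adopt the matrix barriers of~\cite{cmp16} and start them at multiples of $G$. Let $X$ and $Y$ be the two slacks, and let $R$ be the Gram matrix of the unread rows. Our potential is the number of selected rows plus a multiple of $\tr[R(X^{-1}+Y^{-1})]$. The second term is a pessimistic estimator for the number of rows still to be selected. Every row has a weight that does not increase the potential, so no search is needed.

\paragraph{Biased Weights and the Exact Constant.}
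Online sampling usually gives weight $1/\pi$ to a row kept with probability $\pi$. The random experiment behind our rule is biased away from the nearer barrier. With this bias, a potential that starts at exactly $d/\epsilon^2$ suffices.

\paragraph{Batching.}
Each of $X$, $Y$ and $R$ changes only by a multiple of $v_tv_t^\top$. The quantities needed to choose a weight can be read off from $v_t^\top(X-\xi R)^{-1}v_t$ and $v_t^\top(Y-\xi R)^{-1}v_t$. The whole algorithm is therefore two instances of Task~\ref{task:look}.

\paragraph{From Frobenius Norm to Spectral Norm.}
For row reduction we partition the rows of small leverage into spectrally small groups. This is a paving problem for the projection $VG^{-1}V^\top$. Very good pavings exist~\cite{mss15}, but we need one that can be found without forming this $m\times m$ matrix. A short binary code gives a partition that is balanced in Frobenius norm. A few large eigenvalues may survive in each group. We isolate them with a rational function and recurse on the remainder, whose trace is much smaller.

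\paragraph{Discussion.}
As in~\cite{bss12,sxz22}, we count exact arithmetic operations. We make no claim about bit complexity or numerical stability. For graphs and constant $\epsilon$, the randomized algorithms are faster than ours, and so is~\cite{lv26} on simple graphs if its larger output is acceptable. On dense graphs our bound is below both graph bounds in the table once $\epsilon\le d^{-(\omega-2)/3}$. We leave open whether $\wt O(\nnz(V^2)+d^\omega)$ is achievable for every sparsity pattern.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model and collects standard facts. Section~\ref{sec:look} solves Task~\ref{task:look}. Section~\ref{sec:scan} presents the barrier process and proves Theorem~\ref{thm:main_inf}. Section~\ref{sec:pave} solves Task~\ref{task:reduce} and proves Theorem~\ref{thm:sparse_inf}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Model}

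We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\tr[A^\top B]$. Rows are given as lists of nonzero entries. Arithmetic operations and comparisons on real numbers have unit cost. Square roots are used only to rescale rows.

We fix a constant $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ time. One may take $\omega=2.372$~\cite{adv25}, and a recent preprint gives every $\omega>9/4$~\cite{oai26}. No proof below depends on the value. In $O(n^\omega)$ time one can also deterministically invert a nonsingular $n\times n$ matrix~\cite{bh74} and find a column basis of any $n\times n$ matrix~\cite{imh82}. We let $\Tmat(d,k,d)$ bound the cost of a matrix product whose three dimensions are at most $d,k,d$ in any order.

\subsection{Useful Facts}

\begin{fact}[Sherman--Morrison]\label{fact:sm}
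Let $X\succ0$, $a=v^\top X^{-1}v$ and $\gamma\in\R$. If $1+\gamma a>0$, then $X+\gamma vv^\top\succ0$ and
\[
(X+\gamma vv^\top)^{-1}=X^{-1}-\frac{\gamma}{1+\gamma a}X^{-1}vv^\top X^{-1}.
\]
\end{fact}

\begin{fact}\label{fact:dual}
If $A,B$ are real $n\times n$ matrices and $A$ is nonsingular, then $(A+\xi B)^{-1}=A^{-1}-\xi A^{-1}BA^{-1}$. Thus products and inverses over $\Du$ take $O(n^\omega)$ time.
\end{fact}

\begin{fact}[Golden--Thompson~\cite{g65,t65}]\label{fact:gt}
For real symmetric $A$ and $B$, we have $\tr[e^{A+B}]\le\tr[e^Ae^B]$.
\end{fact}

\begin{lemma}\label{lem:rank}
Given $G$, in $O(d^\omega)$ time we can choose $\mathrm{rank}(V)$ columns of $V$ that form a matrix of full column rank with the same $\epsilon$-sparsifiers as $V$. Its rows are nonzero.
\end{lemma}
\begin{proof}
Since $\ker G=\ker V$, a column basis of $G$ indexes a column basis of $V$. Definition~\ref{def:sp} says that $\sum_is_iz_i^2$ lies between $(1-\epsilon)^2\|z\|_2^2$ and $(1+\epsilon)^2\|z\|_2^2$ for every $z$ in the column space of $V$. This space is unchanged. A row that vanishes on a column basis vanishes on all columns.
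\end{proof}

\section{Look-Ahead Inner Products via Recursive Local Updates}\label{sec:look}

This section solves Task~\ref{task:look}.
\begin{itemize}
\item Section~\ref{sec:local} shows how to update a small part of an inverse.
\item Section~\ref{sec:rec} gives the recursion and its running time.
\end{itemize}

\subsection{Local Updates}\label{sec:local}

\begin{lemma}\label{lem:local}
Let $B\in\R^{d\times k}$ and $\Delta\in\Du^{k\times k}$. Suppose that $Z$ and $Z'=Z+B\Delta B^\top$ are positive, and put $M=B^\top Z^{-1}B$. Then $I+M\Delta$ has a nonsingular real part, and
\[
B^\top(Z')^{-1}B=(I+M\Delta)^{-1}M .
\]
\end{lemma}
\begin{proof}
For the real parts, Sylvester's identity gives $\det(I+M\Delta)=\det Z'/\det Z\ne0$. Let $M'=B^\top(Z')^{-1}B$. Multiply the identity $Z^{-1}-(Z')^{-1}=Z^{-1}B\Delta B^\top(Z')^{-1}$ by $B^\top$ on the left and by $B$ on the right. This gives $M-M'=M\Delta M'$.
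\end{proof}

\subsection{Algorithm and Running Time}\label{sec:rec}

Let $B\in\R^{d\times k}$, where $k$ is a power of two. Suppose that each row to be served is given as $v=By$, where $y\in\R^k$ has one or two nonzero entries. Let $\mathrm{lo}(y)\le\mathrm{hi}(y)$ be the first and last positions of these entries.

A \emph{node} is a pair $(\cI,\cJ)$ of dyadic subintervals of $[k]$ of equal length with $\min\cI\le\min\cJ$. It \emph{owns} the rows with $\mathrm{lo}(y)\in\cI$ and $\mathrm{hi}(y)\in\cJ$. If $|\cI|=1$, its children are the rows that it owns, in input order. Otherwise its children are the nodes $(\cI',\cJ')$ in which $\cI'$ is a half of $\cI$ and $\cJ'$ is a half of $\cJ$, in lexicographic order. There are at most four of these, and they partition the rows owned by $(\cI,\cJ)$. This is the recursion on pairs of vertex sets used in~\cite{h09,hx16}.

In Algorithm~\ref{alg:serve}, the matrices $M,\Delta,\Delta'$ and the vector $y$ are indexed by $\cI\cup\cJ$.

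\begin{algorithm}[ht]\caption{Serving the rows owned by a node}\label{alg:serve}
\begin{algorithmic}[1]
\Procedure{Serve}{$\cI,\cJ,M$}\Comment{Lemma~\ref{lem:serve}}
\State $\Delta\gets0$
\For{each child of $(\cI,\cJ)$, in order}
\If{the child is a row $By$}
\State Report $y^\top My$, receive $\gamma$, and set $\Delta'\gets\gamma yy^\top$
\Else\Comment{The child is a node $(\cI',\cJ')$}
\State $M'\gets$ the principal submatrix of $M$ on $\cI'\cup\cJ'$
\State $\Delta'\gets\textsc{Serve}(\cI',\cJ',M')$, padded with zeros
\EndIf
\State $M\gets(I+M\Delta')^{-1}M$ and $\Delta\gets\Delta+\Delta'$
\EndFor
\State\Return $\Delta$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:serve}
Let $Z$ be the current matrix in Task~\ref{task:look}, and let $By_1,\dots,By_n$ be rows as above. The call $\textsc{Serve}([k],[k],B^\top Z^{-1}B)$ serves these rows correctly and returns $\sum_i\gamma_iy_iy_i^\top$. It takes $O(n+k^\omega)$ time.
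\end{lemma}
\begin{proof}
For a node $(\cI,\cJ)$, let $B'$ consist of the columns of $B$ in $\cI\cup\cJ$. We prove the following by induction on $|\cI|$. If $M=(B')^\top Z^{-1}B'$ on entry, then all reports are correct, and the call returns the sum of $\gamma yy^\top$ over the rows owned by the node.

Suppose that $M=(B')^\top Z^{-1}B'$ holds for the current $Z$ at the start of a loop iteration. If the child is a row $v=By$, then $y^\top My=v^\top Z^{-1}v$. If the child is a node, then $M'$ satisfies the induction hypothesis. In both cases, serving the child changes $Z$ to the positive matrix $Z+B'\Delta'(B')^\top$. By Lemma~\ref{lem:local}, the update of $M$ restores the invariant.

Bucketing the rows by $(\mathrm{lo},\mathrm{hi})$ takes $O(n+k^2)$ time. Each row then costs $O(1)$. There are at most $(k/h)^2$ nodes whose intervals have length $h$, and each costs $O(h^\omega)$ apart from its rows and recursive calls. Since $\omega>2$, the sum of $k^2h^{\omega-2}$ over $h=1,2,4,\dots,k$ is $O(k^\omega)$.
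\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:look_inf}]\label{thm:look}
Task~\ref{task:look} can be solved deterministically within the following total times.
\begin{enumerate}
\item For any $V$, in time $O(md^{\omega-1})$. The rows are served in input order.
\item If every row has at most two nonzero entries, in time $O(m+d^\omega)$. The order depends only on the supports of the rows.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k$ be the power of two with $d\le k<2d$.

{\bf Part 1.} Cut the rows into $\lceil m/d\rceil$ consecutive blocks of at most $d$ rows, and store $Z$ explicitly between blocks. For a block, let $B$ have the rows of the block as its first columns and zeros elsewhere. The $i$-th row of the block is then $Be_i$. Compute $B^\top Z^{-1}B$ and call \textsc{Serve}, which visits $e_1,e_2,\dots$ in order and returns some $\Delta$. Add $B\Delta B^\top$ to $Z$. Each block takes $O(d^\omega)$ time.

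{\bf Part 2.} Take $B=[\,I_d\ \ 0\,]$, let $y_i$ be $v_i$ padded with zeros, and apply Lemma~\ref{lem:serve} once.
\end{proof}

\section{Twice-Ramanujan Sparsification via a Single Scan}\label{sec:scan}

This section proves our main theorem.
\begin{itemize}
\item Section~\ref{sec:setup} defines the barriers and the potential.
\item Section~\ref{sec:step} shows that every row has a weight that does not increase the potential.
\item Section~\ref{sec:alg} implements the process with Theorem~\ref{thm:look}.
\end{itemize}

\subsection{Problem Setup}\label{sec:setup}

Assume that $G\succ0$, and fix any order of the rows. Put
\[
u=1+\epsilon,\qquad \ell=1-\epsilon,\qquad g=\frac1\ell-\frac1u=\frac{2\epsilon}{u\ell}.
\]

\begin{definition}
Given weights $s_1,\dots,s_t$, define the two slacks and the remainder by
\[
X_t=\epsilon uG+\sum_{i\le t}(u-s_i)v_iv_i^\top,\qquad
Y_t=\epsilon\ell G+\sum_{i\le t}(s_i-\ell)v_iv_i^\top,\qquad
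R_t=\sum_{i>t}v_iv_i^\top .
\]
When $X_t,Y_t\succ0$, define the potential
\[
\Psi_t=|\{i\le t:s_i\ne0\}|+\frac1g\,\tr\big[R_t(X_t^{-1}+Y_t^{-1})\big].
\]
\end{definition}

\begin{lemma}\label{lem:ends}
We have $X_0,Y_0\succ0$ and $\Psi_0=d/\epsilon^2$. If all weights are nonnegative and $X_m,Y_m\succ0$, then the weights form an $\epsilon$-sparsifier of size $\Psi_m$.
\end{lemma}
\begin{proof}
We have $X_0=\epsilon uG$, $Y_0=\epsilon\ell G$ and $R_0=G$. Since $u+\ell=2$,
\[
\Psi_0=\frac dg\Big(\frac1{\epsilon u}+\frac1{\epsilon\ell}\Big)=\frac{d\,u\ell}{2\epsilon}\cdot\frac{2}{\epsilon u\ell}=\frac d{\epsilon^2}.
\]
Let $A=\sum_is_iv_iv_i^\top$. Then $X_m=u^2G-A$, $Y_m=A-\ell^2G$ and $R_m=0$.
\end{proof}

\subsection{One-Step Lemma}\label{sec:step}

Fix $t$, and suppose that $X=X_{t-1}$ and $Y=Y_{t-1}$ are positive definite. With $v=v_t$, put
\begin{equation}\label{eq:abcd}
a=v^\top X^{-1}v,\quad b=v^\top Y^{-1}v,\quad a'=v^\top X^{-1}R_tX^{-1}v,\quad b'=v^\top Y^{-1}R_tY^{-1}v .
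\end{equation}
Then $a,b>0$ and $a',b'\ge0$. Define
\[
\pi=\frac{a+b}g,\qquad s^*=\frac{2\epsilon}{ua+\ell b},\qquad
F(s)=a'\,\frac{u-s}{1+(u-s)a}+b'\,\frac{s-\ell}{1+(s-\ell)b}.
\]
We choose the weight of row $t$ by the rule
\begin{equation}\label{eq:rule}
s_t=\begin{cases}
1&\text{if }\pi\ge1,\\
0&\text{if }\pi<1\text{ and }F(0)\ge-(a+b),\\
s^*&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}[One-step lemma]\label{lem:step}
Rule~\eqref{eq:rule} is well defined. It gives $s_t\ge0$, $X_t,Y_t\succ0$ and $\Psi_t\le\Psi_{t-1}$.
\end{lemma}
\begin{proof}
Call $s$ \emph{feasible} if both denominators in $F(s)$ are positive. By Fact~\ref{fact:sm}, a feasible weight keeps both slacks positive definite. Since $R_{t-1}=R_t+vv^\top$, the same fact gives
\[
\tr[R_tX_t^{-1}]=\tr[R_{t-1}X^{-1}]-a-a'\,\frac{u-s}{1+(u-s)a},
\]
and similarly for $Y_t$. A feasible weight $s$ therefore changes the potential by
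\[
\psi(s)=\mathbf 1[s\ne0]-\pi-F(s)/g .
\]

{\bf Case $\pi\ge1$.} Since $\ell<1<u$, the weight $1$ is feasible and $F(1)\ge0$. Hence $\psi(1)\le1-\pi\le0$.

{\bf Case $\pi<1$.} From $\pi=u\ell(a+b)/(2\epsilon)$ and $u-\ell=2\epsilon$ we get
\begin{equation}\label{eq:id}
s^*(\pi+ua)=u,\qquad s^*(\pi-\ell b)=\ell .
\end{equation}
The first identity gives $s^*a<1$, and the second gives $\ell b<\pi<1$. Thus both $0$ and $s^*$ are feasible. Using common denominators and then~\eqref{eq:id},
\begin{align*}
\frac{(1-\pi)u}{1+ua}+\frac{\pi(u-s^*)}{1+(u-s^*)a}
&=\frac{u+u^2a-s^*(\pi+ua)}{(1+ua)(1+(u-s^*)a)}
=\frac{u^2a}{(1+ua)(1+(u-s^*)a)},\\
\frac{-(1-\pi)\ell}{1-\ell b}+\frac{\pi(s^*-\ell)}{1+(s^*-\ell)b}
&=\frac{-\ell+\ell^2b+s^*(\pi-\ell b)}{(1-\ell b)(1+(s^*-\ell)b)}
=\frac{\ell^2b}{(1-\ell b)(1+(s^*-\ell)b)}.
\end{align*}
Both expressions are positive. Multiplying them by $a'$ and $b'$ and adding gives $(1-\pi)F(0)+\pi F(s^*)\ge0$. Therefore
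\[
(1-\pi)\psi(0)+\pi\psi(s^*)=-\frac{(1-\pi)F(0)+\pi F(s^*)}g\le0 .
\]
The rule chooses $0$ exactly when $\psi(0)\le0$. Otherwise $\psi(s^*)<0$, because $0<\pi<1$.
\end{proof}

\subsection{Algorithm and Main Result}\label{sec:alg}

\begin{algorithm}[ht]\caption{Sparsification by a single scan}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ScanSparsify}{$V,\epsilon$}\Comment{Theorem~\ref{thm:main}}
\State Compute $G$, and restrict $V$ and $G$ to a column basis\Comment{Lemma~\ref{lem:rank}}
\State Start an instance \textsc{Upper} of Theorem~\ref{thm:look} with $Z_0=(\epsilon u-\xi)G$
\State Start an instance \textsc{Lower} of Theorem~\ref{thm:look} with $Z_0=(\epsilon\ell-\xi)G$
\For{$t=1\to m$}\Comment{Both instances use the same order}
\State Get $a+\xi\wt a$ from \textsc{Upper} and $b+\xi\wt b$ from \textsc{Lower}
\State $a'\gets\wt a-a^2$ and $b'\gets\wt b-b^2$
\State Choose $s_t$ by~\eqref{eq:rule}
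\State Send $u-s_t+\xi$ to \textsc{Upper} and $s_t-\ell+\xi$ to \textsc{Lower}
\EndFor
\State\Return $s_1,\dots,s_m$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal version of Theorem~\ref{thm:main_inf}]\label{thm:main}
Let $V\in\R^{m\times d}$ have rank $r$, with $m\ge d$, and let $\epsilon\in(0,1)$. Algorithm~\ref{alg:main} is deterministic and returns an $\epsilon$-sparsifier of size at most $r/\epsilon^2$. It uses $O(md^{\omega-1})$ arithmetic operations. If every row has at most two nonzero entries, it can be run with $O(m+d^\omega)$ operations.
\end{theorem}
\begin{proof}
After the restriction to a column basis, the dimension is $r$ and $G\succ0$. We claim that after $t$ steps we have $X_t,Y_t\succ0$, and the two instances hold $X_t-\xi R_t$ and $Y_t-\xi R_t$. This is true for $t=0$.

Assume the claim for $t-1$. By Fact~\ref{fact:dual}, \textsc{Upper} reports
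\[
v_t^\top X_{t-1}^{-1}v_t+\xi\,v_t^\top X_{t-1}^{-1}R_{t-1}X_{t-1}^{-1}v_t=a+\xi(a'+a^2),
\]
with $a$ and $a'$ as in~\eqref{eq:abcd}. Likewise \textsc{Lower} reports $b+\xi(b'+b^2)$. So the algorithm applies rule~\eqref{eq:rule} to the correct values, and Lemma~\ref{lem:step} gives $X_t,Y_t\succ0$. Moreover,
\[
X_{t-1}-\xi R_{t-1}+(u-s_t+\xi)v_tv_t^\top=X_t-\xi R_t,
\]
and similarly for $Y_t$. This proves the claim, and it shows that the promise in Task~\ref{task:look} is kept.

By Lemmas~\ref{lem:ends} and~\ref{lem:step}, the output is an $\epsilon$-sparsifier of size $\Psi_m\le\Psi_0=r/\epsilon^2$.

Computing $G$ takes $O(md^{\omega-1})$ time in general, and $O(m+d^2)$ time when every row has at most two nonzero entries. Restricting the columns takes $O(d^\omega)$ further time, apart from reading the input, and adds no nonzero entries. Each use of~\eqref{eq:rule} takes $O(1)$ time. Theorem~\ref{thm:look} bounds the remaining work.
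\end{proof}

\begin{remark}
For a graph with $n$ vertices and positive edge weights $c_{ij}$, take the rows $\sqrt{c_{ij}}\,(e_i-e_j)$. Then $G$ is the Laplacian, and Theorem~\ref{thm:main} gives an $\epsilon$-sparsifier with at most $(n-1)/\epsilon^2$ edges in $O(m+n^\omega)$ time.
\end{remark}

\begin{remark}
The weight $s_t$ depends only on $\epsilon$, $G$ and $v_1,\dots,v_t$. So when $G$ is known in advance, for example when $G=I$, the twice-Ramanujan bound is attained by irrevocable deterministic decisions under any arrival order.
\end{remark}

\section{Row Reduction via Deterministic Paving}\label{sec:pave}

This section solves Task~\ref{task:reduce} and combines the solution with Theorem~\ref{thm:main}.
\begin{itemize}
\item Section~\ref{sec:defs} sets up notation and the cost accounting.
\item Section~\ref{sec:frob} finds a partition that is balanced in Frobenius norm.
\item Section~\ref{sec:peel} turns it into a partition with small spectral norms.
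\item Section~\ref{sec:sign} assigns signs to the parts.
\item Section~\ref{sec:final} proves the two resulting theorems.
\end{itemize}

\subsection{Definitions}\label{sec:defs}

For $S\subseteq[m]$, let $V_S$ consist of the rows in $S$. For a $d\times d$ matrix $H\succeq0$, put
\[
G_S=V_S^\top V_S,\qquad P(S,H)=V_SHV_S^\top,\qquad \ov G_S=H^{1/2}G_SH^{1/2}.
\]
The matrix $H$ in $\ov G_S$ will be clear from the context. The matrices $P(S,H)$ and $\ov G_S$ have the same nonzero eigenvalues, and both appear only in the analysis. The algorithm evaluates traces through the identity
\begin{equation}\label{eq:cyc}
\tr[\ov G_{S_1}\cdots\ov G_{S_k}]=\tr[(G_{S_1}H)\cdots(G_{S_k}H)].
\end{equation}
It never multiplies the rows by $H^{1/2}$, so they stay sparse. Parts of a partition may be empty.

\begin{definition}
A pair $(S,H)$ with $H\succeq0$ is \emph{$\delta$-light} if $P(S,H)\preceq I$ and every diagonal entry of $P(S,H)$ is at most $\delta$.
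\end{definition}

\begin{definition}
A \emph{Gram call} computes $G_T$ for a set $T$ of rows. A procedure on a row set $S$ is \emph{$N$-cheap} if it makes $\wt O(N)$ Gram calls on subsets of $S$, each row occurs in $\wt O(1)$ of these calls, and all other work takes $\wt O(|S|+Nd^\omega)$ time.
\end{definition}

In the lemmas below, $K\ge2$ and $q,D\ge1$ are integers of size $L^{O(1)}$, and $\delta=2^{-q}$. All procedures are deterministic.

\subsection{Balancing in Frobenius Norm}\label{sec:frob}

We use the concatenation of a Reed--Solomon code with a Hadamard code, as in standard constructions of small-bias spaces~\cite{nn93,aghp92}.

\begin{lemma}\label{lem:code}
There is an explicit list of $O(L^2)$ maps $[m]\to\{0,1\}$, each computable in $L^{O(1)}$ time, such that any two distinct indices get different values under at least a quarter of the maps.
\end{lemma}
\begin{proof}
Choose a prime $p\in[2L,4L]$. Let $p_i\in\mathbb F_p[z]$ be the polynomial of degree less than $L$ whose coefficients are the bits of $i$. For each $z\in\mathbb F_p$ and $y\in\{0,1\}^{\lceil\log_2p\rceil}$, map $i$ to the inner product modulo $2$ of $y$ with the bits of $p_i(z)$. If $i\ne j$, then $p_i(z)\ne p_j(z)$ for at least half of the points $z$. For each such $z$, half of the vectors $y$ separate $i$ from $j$.
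\end{proof}

\begin{lemma}\label{lem:frob}
Let $(S,H)$ be $\delta$-light, and put $P=P(S,H)$. An $8^q$-cheap procedure finds a partition $S=S_1\cup\dots\cup S_K$ such that
\[
\sum_{c=1}^K\|\ov G_{S_c}-\ov G_S/K\|_F^2\le2\delta\,\tr[P].
\]
\end{lemma}
\begin{proof}
{\bf Splitting into cells.} For $C\subseteq S$ we have $\|\ov G_C\|_F^2=\sum_{i,j\in C}P_{ij}^2$. By~\eqref{eq:cyc}, this number can be computed with one Gram call and $O(d^\omega)$ further time.

Start with the single cell $S$ and run $3q$ rounds. In a round, split each cell $C$ into $C^0\cup C^1$ by the map of Lemma~\ref{lem:code} that minimizes $\|\ov G_{C^0}\|_F^2+\|\ov G_{C^1}\|_F^2$. The diagonal terms $P_{ii}^2$ do not depend on the map. The off-diagonal terms are nonnegative, and each survives under at most three quarters of the maps. So every round multiplies the sum of the off-diagonal terms inside cells by at most $3/4$.

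We have $(3/4)^{3q}\le\delta$, and $\|P\|_F^2\le\tr[P]$ because $0\preceq P\preceq I$. The $8^q$ final cells therefore satisfy
\begin{equation}\label{eq:cells}
\sum_C\|\ov G_C\|_F^2\le\sum_{i\in S}P_{ii}^2+\delta\|P\|_F^2\le2\delta\,\tr[P].
\end{equation}

{\bf Merging the cells.} Start with empty sets $S_1,\dots,S_K$ and go through the cells in order. Add the cell $C$ to a set $S_c$ that currently minimizes $\langle\ov G_{S_c},\ov G_C\rangle$. The minimum is at most the average, which is $\frac1K\sum_{C'<C}\langle\ov G_{C'},\ov G_C\rangle$. Hence at the end
\[
\sum_c\|\ov G_{S_c}\|_F^2\le\sum_C\|\ov G_C\|_F^2+\frac2K\sum_{C'<C}\langle\ov G_{C'},\ov G_C\rangle\le\sum_C\|\ov G_C\|_F^2+\frac1K\|\ov G_S\|_F^2 .
\]
The sum in the statement equals $\sum_c\|\ov G_{S_c}\|_F^2-\|\ov G_S\|_F^2/K$, so~\eqref{eq:cells} gives the bound.

{\bf Cost.} There are $O(8^q)$ cells over all rounds. Each needs $O(L^2)$ Gram calls and $O(L^2+K)$ matrix operations. Each row occurs in $O(qL^2)$ Gram calls.
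\end{proof}

\subsection{Peeling Off Large Eigenvalues}\label{sec:peel}

The matrices $\ov G_{S_c}$ may still have a few eigenvalues far above $1/K$. We isolate them with the soft threshold
\[
f(x)=1-\frac1{1+(Kx/4)^q}.
\]

\begin{lemma}\label{lem:peel}
In the setting of Lemma~\ref{lem:frob}, let $H_c=Hf(G_{S_c}H)$. Given $G_{S_c}$, this matrix can be computed in $\wt O(d^\omega)$ time, and the following hold.
\begin{enumerate}
\item Each pair $(S_c,H_c)$ is $\delta$-light.
\item $P(S_c,H)\preceq P(S_c,H_c)+\frac4KI$.
\item $\sum_c\tr[P(S_c,H_c)]\le5K\delta\,\tr[P(S,H)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $G_{S_c}H$ has the same eigenvalues as $\ov G_{S_c}\succeq0$. So $f(G_{S_c}H)$ is defined, and it takes $O(q)$ products and one inversion. From $H^{1/2}(G_{S_c}H)=\ov G_{S_c}H^{1/2}$ we get
\[
H_c=H^{1/2}f(\ov G_{S_c})H^{1/2}\succeq0 .
\]
Let $W=V_{S_c}H^{1/2}$ and $P_c=WW^\top=P(S_c,H)$. Then
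\[
P(S_c,H_c)=Wf(W^\top W)W^\top=P_cf(P_c).
\]

{\bf Part 1.} Since $0\le f\le1$ on $[0,\infty)$, we have $0\preceq P_cf(P_c)\preceq P_c$. The matrix $P_c$ is a principal submatrix of $P(S,H)$, so both bounds are inherited.

{\bf Part 2.} For $x\ge0$ we have $x-xf(x)=x/(1+(Kx/4)^q)\le4/K$. This is clear for $x\le4/K$. For larger $x$, it follows from $(Kx/4)^q\ge Kx/4$.

{\bf Part 3.} If $0\le x\le2/K$, then $f(x)\le2^{-q}=\delta$. If $x>2/K$, then $x-1/K\ge\max\{x/2,1/K\}$, so $x\le2K(x-1/K)^2$. In both cases
\begin{equation}\label{eq:scalar}
xf(x)\le\delta x+2K(x-1/K)_+^2 .
\end{equation}
Let $z_1,\dots,z_d$ be an orthonormal eigenbasis of $\ov G_{S_c}$, with eigenvalues $\lambda_1,\dots,\lambda_d$. Since $\ov G_S\preceq I$, we have $z_j^\top(\ov G_{S_c}-\ov G_S/K)z_j\ge\lambda_j-1/K$. Hence
\[
\sum_j(\lambda_j-1/K)_+^2\le\|\ov G_{S_c}-\ov G_S/K\|_F^2 .
\]
Now sum~\eqref{eq:scalar} over all $j$ and $c$, and apply Lemma~\ref{lem:frob}. The total trace is at most $(\delta+4K\delta)\,\tr[P(S,H)]$.
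\end{proof}

\begin{lemma}[Paving lemma]\label{lem:pave}
Suppose that $5K\delta\le(dK)^{-1/D}$ and that $(S,H)$ is $\delta$-light. A $(K^D8^q)$-cheap procedure partitions $S$ into $K^D$ sets $T$, each with $\|P(T,H)\|\le5D/K$.
\end{lemma}
\begin{proof}
Build a $K$-ary tree of depth $D$ with root $(S,H)$. The children of a pair are the pairs $(S_c,H_c)$ of Lemma~\ref{lem:peel}. By Part 1 of that lemma, all pairs in the tree are $\delta$-light. There are at most $K^D$ internal nodes, and each row lies in $D$ of them. This gives the cost.

The matrix $P(S,H)\preceq I$ has rank at most $d$, so its trace is at most $d$. Let $(S^{(0)},H^{(0)}),\dots,(S^{(D)},H^{(D)})$ be the path from the root to a leaf, and put $T=S^{(D)}$. By Part 3,
\[
\|P(T,H^{(D)})\|\le\tr[P(T,H^{(D)})]\le(5K\delta)^Dd\le1/K .
\]
Restricting Part 2 to the principal submatrix on $T$ gives $P(T,H^{(j-1)})\preceq P(T,H^{(j)})+\frac4KI$ for $j=1,\dots,D$. Therefore $\|P(T,H)\|\le(4D+1)/K\le5D/K$.
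\end{proof}

\subsection{Signing the Parts}\label{sec:sign}

The next lemma is a standard derandomized matrix Chernoff argument~\cite{wx08,z12}, with the potential of~\cite{o10}. We include the proof to show that it needs only rational operations.

\begin{lemma}\label{lem:sign}
Let $\beta\in(0,1]$, and let $S=T_1\cup\dots\cup T_N$ be a partition with $\log(N/\beta)\le L^{O(1)}$. Suppose that $P(S,H)\preceq I$ and $\|P(T_j,H)\|\le\beta^2/(2L)$ for all $j$. An $N$-cheap procedure finds signs $\sigma_j\in\{\pm1\}$ with $\|\sum_j\sigma_j\ov G_{T_j}\|\le\beta$.
\end{lemma}
\begin{proof}
Put $\theta=2L/\beta$ and $A_j=\theta\,\ov G_{T_j}$. Then $\sum_jA_j\preceq\theta I$ and $\sum_jA_j^2\preceq2L\,I$. Define
\[
Z_j^\pm=\sum_{i\le j}(\pm\sigma_iA_i-A_i^2/2),\qquad \Phi_j=\tr[e^{Z_j^+}]+\tr[e^{Z_j^-}].
\]
For any signs, $\|Z_j^\pm\|\le\theta+L\le2\theta$. Since $\cosh(A_j)e^{-A_j^2/2}\preceq I$, Fact~\ref{fact:gt} shows that the average of $\Phi_j$ over the two choices of $\sigma_j$ is at most $\Phi_{j-1}$.

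Let $n$ be the least power of two with $n\ge4N\theta^2$. For $|y|\le1/2$ we have $y-y^2\le\ln(1+y)\le y$. Hence for $|x|\le2\theta$,
\[
e^{x-1/N}\le(1+x/n)^n\le e^x .
\]
So $\wt\Phi_j=\sum_\pm\tr[(I+Z_j^\pm/n)^n]$ lies between $e^{-1/N}\Phi_j$ and $\Phi_j$. By~\eqref{eq:cyc}, its value is unchanged when each $A_i$ is replaced by $\theta G_{T_i}H$. We can therefore compute it from running sums with $O(\log n)$ matrix squarings.

For $j=1,\dots,N$, choose $\sigma_j$ to minimize $\wt\Phi_j$. Then $\Phi_j\le e^{1/N}\Phi_{j-1}$, so $\Phi_N\le2ed\le e^L$. It follows that $Z_N^\pm\preceq L\,I$, and hence $\pm\sum_j\sigma_jA_j\preceq2L\,I$. Dividing by $\theta$ finishes the proof.
\end{proof}

\subsection{Main Result}\label{sec:final}

Applying Lemma~\ref{lem:pave} directly with $K\approx\eta^{-2}$ would produce about $\eta^{-2D}$ parts. To avoid this, we use the lemma only with polylogarithmic $K$. Signing its parts gives a nearly exact bisection, and repeated bisection gives $\wt O(\eta^{-2})$ parts.

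\begin{theorem}[Formal version of Theorem~\ref{thm:reduce_inf}]\label{thm:reduce}
Let $V$ have full column rank, let $\eta\in(0,1)$, and let $\kappa\ge1$ be an integer. Task~\ref{task:reduce} can be solved deterministically with $\wt O(\Lambda\eta^{-2}d)$ nonzero weights in time
\[
\wt O\Big(\min\big\{\nnz(V^2),\ (m/\kappa+\Lambda\eta^{-2})\,\Tmat(d,\kappa,d)\big\}+\Lambda\eta^{-2}d^\omega\Big).
\]
\end{theorem}
\begin{proof}
If $m\le\eta^{-2}$, keep every row. So assume that $\eta^{-2}<m$.

{\bf Parameters.} Let $\beta=\eta/(2L)$, and let $h$ be the least integer with $e\,2^{-h}\le\beta^2/(2L)$. Then $2^h=O(L^3\eta^{-2})$ and $1\le h=O(L)$. Put
\[
D=\Big\lceil\sqrt{\log_2(2d)/\log_2L}\,\Big\rceil,\qquad K=10DLh^2 .
\]
Let $q$ be the least integer such that $\delta=2^{-q}$ satisfies $5K\delta\le(dK)^{-1/D}$, and let $\tau=\delta2^{-h}$. We have $2^q\le10K^2d^{1/D}$. So $D$, $K$ and $q$ are $L^{O(1)}$, and
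\begin{equation}\label{eq:par}
K^D8^q\le L^{O(D)}d^{3/D}=\wt O(\Lambda),\qquad 1/\tau=\wt O(\Lambda\eta^{-2}).
\end{equation}
The algorithm runs $L$ rounds. In each round it partitions the rows of small leverage and then deletes at least half of them.

{\bf Partitioning.} Suppose that a round starts with $n$ rescaled rows whose Gram matrix is $G'\succ0$. All notation now refers to these rows. Put $H=(G')^{-1}$ and compute the leverage scores $v_i^\top Hv_i$. They are the diagonal entries of an orthogonal projection of rank $d$. Let $S$ be the set of rows with score at most $\tau$. Then $P(S,H)\preceq I$, and at most $d/\tau$ rows lie outside $S$.

We build a binary tree of depth $h$ with root $S$, in which every set $T$ at depth $k$ satisfies
\[
\|P(T,H)\|\le\mu_k:=\Big(\frac{1+1/h}2\Big)^k .
\]
Let $T$ be a set at depth $k<h$. The pair $(T,H/\mu_k)$ is $\delta$-light, because $\tau/\mu_k\le\tau2^h=\delta$. Lemma~\ref{lem:pave} partitions $T$ into sets $T_j$ with
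\[
\|P(T_j,H/\mu_k)\|\le\frac{5D}K=\frac{(1/h)^2}{2L}.
\]
Apply Lemma~\ref{lem:sign} to this partition, with the matrix $H/\mu_k$ and accuracy $1/h$. With bars taken with respect to $H$, it gives signs such that $\|\sum_j\sigma_j\ov G_{T_j}\|\le\mu_k/h$. Let the children $T^+$ and $T^-$ be the unions of the positive and of the negative parts. Then
\[
\ov G_{T^\pm}=\frac12\Big(\ov G_T\pm\sum_j\sigma_j\ov G_{T_j}\Big)
\]
has norm at most $\mu_{k+1}$, as required.

{\bf Deleting rows.} The $2^h$ leaves partition $S$, and each has norm at most $\mu_h\le e\,2^{-h}\le\beta^2/(2L)$. Apply Lemma~\ref{lem:sign} to the leaves with accuracy $\beta$. After negating all signs if necessary, the negative leaves contain at least half of the rows of $S$. Delete those rows, and multiply the rows in the positive leaves by $\sqrt2$.

The new Gram matrix is $G''=G'+\sum_T\sigma_TG_T$, where $T$ ranges over the leaves. Hence $(1-\beta)G'\preceq G''\preceq(1+\beta)G'$, and in particular $G''\succ0$. At most $n/2+d/(2\tau)$ rows remain.

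After $L$ rounds, the number of rows is at most $m2^{-L}+d/\tau=\wt O(\Lambda\eta^{-2}d)$. Their Gram matrix lies between $(1-\beta)^LG\succeq(1-\eta)G$ and $(1+\beta)^LG\preceq(1+\eta)G$. We output the squared scaling factors as the weights.

{\bf Running time.} In each round the tree has fewer than $2^h$ internal nodes, and each row lies in at most $h$ of them. By~\eqref{eq:par}, the whole algorithm is $(\Lambda\eta^{-2})$-cheap, apart from $L$ computations of leverage scores.

With sparse arithmetic, a Gram call on $T$ costs $O(d^2+\sum_{i\in T}\nnz(v_i)^2)$. Given $H$, all leverage scores cost $O(\nnz(V^2))$. With blocks of $\kappa$ rows, the two costs are instead $O((1+|T|/\kappa)\Tmat(d,\kappa,d))$ and $O((1+m/\kappa)\Tmat(d,\kappa,d))$. Summing over all calls gives the two bounds in the minimum.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:sparse_inf}]\label{thm:sparse}
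Let $V\in\R^{m\times d}$ have rank $r$ and nonzero rows, with $m\ge\max\{d,2\}$, and let $\epsilon\in(0,1)$. A deterministic algorithm computes an $\epsilon$-sparsifier of size at most $(1+4/L)r/\epsilon^2$ with
\[
\wt O\Big(\min\big\{\nnz(V^2),\ \Lambda\epsilon^{-2}\Tmat(d,\lceil\epsilon^2m\rceil,d)\big\}+\Lambda\epsilon^{-2}d^\omega\Big)
\]
arithmetic operations. For every constant $\nu>0$, this is $\wt O(\nnz(V^2)+\epsilon^{-2}d^{\omega+\nu})$.
\end{theorem}
\begin{proof}
Compute $G$ with one Gram call, and restrict to $r$ columns by Lemma~\ref{lem:rank}. Apply Theorem~\ref{thm:reduce} with $\eta=\epsilon/L$ and $\kappa=\lceil\epsilon^2m\rceil$. This fits within the stated time and leaves $\wt O(\Lambda\epsilon^{-2}r)$ rescaled rows. Apply Theorem~\ref{thm:main} to these rows with accuracy $\epsilon'=\epsilon-\eta$, which takes $\wt O(\Lambda\epsilon^{-2}r^\omega)$ time. Output the products of the weights from the two stages.

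Since $1+\epsilon'\le2$, we have
\[
(1+\eta)(1+\epsilon')^2\le(1+\epsilon')^2+2\eta(1+\epsilon')\le(1+\epsilon)^2 .
\]
Since $0<1-\epsilon\le(1-\eta)(1-\epsilon')$, we also have $(1-\eta)(1-\epsilon')^2\ge(1-\epsilon)^2$. So the output is an $\epsilon$-sparsifier. Its size is at most $(1-1/L)^{-2}r/\epsilon^2$, which is at most $(1+4/L)r/\epsilon^2$ because $L\ge3$.
\end{proof}

\end{document}
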